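\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}

\title{Local Stabilization of Mass-Spring Chains by Smooth First-Order Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henrion and Overton showed that no first-order linear controller stabilizes
the two-mass-spring benchmark. We ask whether this limit also binds smooth
time-invariant nonlinear controllers, and find that it does not. An explicit
first-order controller with two quadratic terms gives local asymptotic
stability with decay $O(t^{-1/2})$. The exponent is optimal among $C^3$
first-order controllers that leave no closed-loop pole at zero. We then prove
that every undamped chain of $N$ masses, driven at one end and observed at
the other, is locally asymptotically stabilized by a $C^\infty$ controller of
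order one, with a logarithmic bound on the decay. A linear controller needs
order at least $N$, and order zero is impossible.
\end{abstract}

\section{Problem Statement}

A \emph{chain} consists of $N\ge2$ positive masses on a line, with
consecutive masses joined by linear springs. A force $u$ acts on the first
mass, and the position $y$ of the last mass is measured. Then
\[
a(d/dt)\,y=u,\qquad a(s)=a_0s^2\prod_{j=1}^{N-1}(s^2+\Omega_j^2),
\]
with $a_0>0$ and distinct $\Omega_j>0$. We take
$\xi=(y,\dot y,\dots,y^{(2N-1)})$ as the state. Two unit masses and a unit
spring give $a(s)=s^4+2s^2$, the benchmark of \cite{WB}.

A controller of order $m$ is a system
\begin{equation}\label{ctrl}
\dot z=g(y,z),\qquad u=f(y,z),\qquad z\in\R^m,
\end{equation}
where $f$ and $g$ are at least $C^1$ and vanish at the origin. We write the
closed loop as $\dot X=\Phi(X)$ with $X=(\xi,z)$. Its \emph{poles} are the
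eigenvalues of $\Phi'(0)$. The controller \emph{stabilizes} the plant if
$X=0$ is locally asymptotically stable. Because the plant is linear,
replacing $f,g$ by $\rho f(\cdot/\rho),\rho g(\cdot/\rho)$ dilates the region
of attraction by $\rho$. That region can therefore be made to contain any
given bounded set.

For the benchmark, Henrion and Overton \cite{HO} showed that linear
controllers of order at most one do not stabilize, that order two achieves
the abscissa $-\sqrt{15}/5$, and that order three achieves any abscissa. The
second-order value is globally optimal \cite{BGMO}. A smooth controller can
stabilize only if a linear controller of the same order puts all poles in the
closed left half-plane; compare \cite{BHM}. This does not rule out order one,
where the best abscissa found in \cite{HO} is exactly zero. Our problem is to
decide this critical case.

Section \ref{linear} records the limits that apply to static and linear
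controllers. Section \ref{quad} stabilizes the benchmark with a quadratic
first-order controller, with decay $O(t^{-1/2})$. Section \ref{opt} proves
that no $C^3$ first-order controller does better unless it has a closed-loop
pole at zero. Section \ref{chain} contains the main result, that a $C^\infty$
first-order controller exists for every chain. Section \ref{frag} treats
disturbances and parameter errors, and Section \ref{concl} discusses related
work and open questions.

We use the center manifold theorem in the following form \cite{Carr,Van}.
Let $\Phi$ be $C^\nu$, $2\le\nu<\infty$, with all poles in the closed left
half-plane. Then there is a locally invariant $C^\nu$ graph over the
generalized eigenspace of the imaginary poles, tangent to that space. If the
origin is asymptotically stable within this manifold, then it is
asymptotically stable, and every small solution approaches a solution on the
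manifold exponentially fast. If the nonlinear terms are $O(|X|^q)$, the graph
is that of a function that is $O(|\cdot|^q)$.

\section{Static and Linear Controllers}\label{linear}

No controller of order zero stabilizes a chain. Indeed $a$ is even, so $\Phi$
has zero divergence and its flow cannot shrink a ball to a point.

For order $m$, the poles are the roots of $P=a\chi+\psi$, where $\chi$ and
$\psi$ are real, $\chi$ is monic of degree $m$ and $\deg\psi\le m$. The
classical phase count shows that
\begin{equation}\label{order}
\mbox{all poles can have negative real part only if } m\ge N.
\end{equation}
To see this, suppose that $P$ is stable, and perturb $\chi$ so that it has no
imaginary root. As $\omega$ runs over $\R$, the argument of
$W(\omega)=P(i\omega)\chi(-i\omega)$ increases by at least
$(2N+m)\pi-m\pi=2N\pi$. So $\Im W$ is a nonzero polynomial with at least
$2N-1$ real zeros. Since $a(i\omega)$ is real,
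$\Im W=\Im[\psi(i\omega)\chi(-i\omega)]$, which has degree at most $2m-1$.
This proves (\ref{order}).

For $m=1$ we can write
\begin{equation}\label{first}
P(s)=(a(s)+k)(s+\lambda)+c .
\end{equation}
If all roots lie in the closed left half-plane, then $c=0$. Their sum is
$-\lambda$, so $\lambda\ge0$. If $\lambda=0$, they are all imaginary, $P$ is
odd and $c=0$. If $\lambda>0$ and $c\ne0$, then $\Im W=-c\omega$, so $P$ has
at most one imaginary root, counted with multiplicity. The argument of $W$
then increases by at least $(2N-1)\pi/2>\pi$ on $(0,\infty)$, although $W$
stays in a half-plane, a contradiction. Thus the linear part of a stabilizing
first-order controller leaves all $2N$ plant poles on the imaginary axis. The
damping must come entirely from nonlinear terms.

\section{Quadratic Controller Design for Two Masses}\label{quad}

{\bf Theorem 1}
\emph{The controller
\begin{equation}\label{qc}
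u=z-\tfrac23y,\qquad \dot z=-\tfrac12z+y^2-3yz
\end{equation}
stabilizes $y^{(4)}+2\ddot y=u$ and leaves no pole at zero. There is a
constant $K$ such that all solutions starting near the origin satisfy
\[
|X(t)|\le \frac{K|X(0)|}{\sqrt{1+|X(0)|^2t}},\qquad t\ge0 .
\]}

We prove this by computing the cubic normal form for two pairs of imaginary
poles, a standard method \cite[Section 7.5]{GH}. Put $k=\frac23$,
$\lambda=\frac12$ and
\[
a_k(s)=s^4+2s^2+k=(s^2+\omega_1^2)(s^2+\omega_2^2),\qquad
P(s)=(s+\lambda)a_k(s).
\]
Here $\omega_{1,2}^2=1\mp1/\sqrt3$, so $\omega_1\approx0.6501$ and
$\omega_2\approx1.2559$. The closed loop is
\[
a_k(d/dt)y=z,\qquad \dot z+\lambda z=G,\qquad G=y^2-\tfrac2k\,yz,
\]
which we abbreviate to $\dot X=MX+bG(X)$. Let $v_0,v_1,v_2$ be eigenvectors
of $M$ for $-\lambda,i\omega_1,i\omega_2$, each with $y$-component $1$. For
$j=1,2$, the $z$-component of $v_j$ is zero, and the component of $b$ along
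$v_j$ is the residue $1/P'(i\omega_j)$.

Introduce complex variables $w=(w_1,w_2)$ and put $I_j=|w_j|^2$. Let $D$ be
differentiation along $\dot w_j=i\omega_jw_j$. It multiplies each monomial in
$w,\bar w$ by a number $i\nu$, and we call $\nu$ the frequency of the
monomial. We define real homogeneous polynomial maps $H_1,H_2,H_3$ by
\[
H_1=2\Re(w_1v_1+w_2v_2),\qquad (D-M)H_2=b\,y_1^2,
\]
\[
(D-M)H_3=b\,G_3-2\Re(n_1v_1+n_2v_2).
\]
Here $y_1=2\Re(w_1+w_2)$, $G_3$ is the cubic part of $G(H_1+H_2)$, and $n_j$
is the part of $G_3$ of frequency $\omega_j$, divided by $P'(i\omega_j)$.
Since $1<\omega_2/\omega_1<2$, no quadratic monomial has frequency
$\pm\omega_j$, so $H_2$ exists. The choice of $n_j$ makes the equation for
$H_3$ solvable. In the local coordinates $X=H_1+H_2+H_3+\zeta v_0$ we obtain
\begin{equation}\label{nf}
\dot w_j=i\omega_jw_j+n_j+O(\mathcal E),\qquad
\dot\zeta=-\lambda\zeta+O(\mathcal E),
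\end{equation}
where $\mathcal E=|w|^4+|w||\zeta|+\zeta^2$.

The $y$- and $z$-components of $H_2$ are $y_2=P(D)^{-1}y_1^2$ and
$z_2=(D+\lambda)^{-1}y_1^2$, and $G_3=y_1(2y_2-\frac2kz_2)$. The second
factor arises from $y_1^2$ by multiplying each monomial of frequency $\nu$ by
$R(\nu)=(\lambda-i\nu)S(\nu)$, where
\[
S(\nu)=\frac2{\lambda^2+\nu^2}\Big(\frac1{a_k(i\nu)}-\frac1k\Big)
=\frac{2\nu^2(2-\nu^2)}{k(\lambda^2+\nu^2)(\nu^2-\omega_1^2)(\nu^2-\omega_2^2)} .
\]
The only cubic monomials of frequency $\omega_j$ are $w_jI_1$ and $w_jI_2$.
As $R(0)=0$, we get, for $\{j,l\}=\{1,2\}$,
\[
n_j=\frac{w_j}{P'(i\omega_j)}
\Big[R(2\omega_j)I_j+2\big(R(\omega_j+\omega_l)+R(\omega_j-\omega_l)\big)I_l\Big].
\]
From
$P'(i\omega_j)=(-1)^{j+1}2i\omega_j(\omega_2^2-\omega_1^2)(\lambda+i\omega_j)$
we find
\[
2\Re\frac{R(\nu)}{P'(i\omega_j)}=\mu_j(\nu+\omega_j)S(\nu),\qquad
\mu_j=\frac{(-1)^j\lambda}{\omega_j(\omega_2^2-\omega_1^2)(\lambda^2+\omega_j^2)} .
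\]
Hence $\dot I_j=I_j(c_{j1}I_1+c_{j2}I_2)+O(|w|\mathcal E)$, with
\[
c_{jj}=3\mu_j\omega_jS(2\omega_j),\qquad
c_{jl}=2\mu_j\sum_\pm(2\omega_j\pm\omega_l)S(\omega_j\pm\omega_l).
\]

We need three signs. Note that $\mu_1<0<\mu_2$. The inequalities
$\omega_2^2<4\omega_1^2<2<4\omega_2^2$ give $S(2\omega_1)>0>S(2\omega_2)$, so
$c_{11}<0$ and $c_{22}<0$. For $\nu_\pm=\omega_1\pm\omega_2$ we have
\[
2-\nu_\pm^2=\mp2\omega_1\omega_2,\qquad
a_k(i\nu_\pm)=\pm\omega_1\omega_2(2\omega_1\pm\omega_2)(\omega_1\pm2\omega_2).
\]
With $q_\pm=\nu_\pm^2/(\lambda^2+\nu_\pm^2)$, this gives
\[
c_{12}=\frac{8\mu_1}{k}\Big(\frac{q_-}{2\omega_2-\omega_1}-\frac{q_+}{2\omega_2+\omega_1}\Big).
\]
Since $q_-\approx0.5948$ and $q_+\approx0.9356$, the first quotient exceeds
$0.31$ and the second is below $0.30$. Thus $c_{12}<0$.

Choose $K_1>0$ with $K_1c_{12}+c_{21}\le0$, and put
$V=K_1I_1+I_2+K_2\zeta^2$. Then
\[
\dot V\le-c|w|^4+c'|w|^2|\zeta|-2\lambda K_2\zeta^2+o(|w|^4+\zeta^2),
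\]
with $c,c'>0$ independent of $K_2$. For large $K_2$ there is therefore
$c''>0$ such that
\begin{equation}\label{lyap}
\dot V\le-c''V^2
\end{equation}
near the origin. Since $V$ is comparable to $|X|^2$, integrating (\ref{lyap})
proves the theorem.

\section{Optimality Certificate}\label{opt}

{\bf Theorem 2}
\emph{Suppose that a $C^2$ controller of order $m<N$ stabilizes a chain of
$N$ masses. Then there are solutions, starting arbitrarily near the origin,
that are not $o(t^{-1})$. If the controller is $C^3$ and there is no pole at
zero, there are such solutions that are not $o(t^{-1/2})$.}

\medskip
The proof compares volumes. Let $q=1$ in the first case and $q=2$ in the
second. No pole has positive real part, so by (\ref{order}) there is a center
manifold of dimension $n_c\ge1$. The motion on it is $\dot x=\Psi(x)$, where
$\Psi$ is $C^{q+1}$ and $A_c=\Psi'(0)$ has trace zero. Thus
$\mathrm{div}\,\Psi=O(|x|)$. In the second case
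$\mathrm{div}\,\Psi=\ell x+O(|x|^2)$ for a row vector $\ell$, and $A_c$ is
invertible, so along solutions
\begin{equation}\label{div}
\mathrm{div}\,\Psi=\frac d{dt}\big(\ell A_c^{-1}x\big)+O(|x|^2).
\end{equation}
In both cases, Liouville's formula shows that for initial states in a small
closed ball the Jacobian determinant of the flow is at least
$c\exp(-K\int_0^t|x|^q)$, with constants $c,K>0$.

Suppose that all these solutions are $o(t^{-1/q})$, and fix $\eta>0$ with
$K\eta<n_c/q$. The ball is the union, over integers $T\ge1$, of the closed
sets of initial states for which $|x(t)|^q\le\eta/t$ for all $t\ge T$. One of
these sets has positive measure. For large $t$, its image under the flow has
measure at least a positive constant times $t^{-K\eta}$. But the image lies
in a ball of measure $O(t^{-n_c/q})$. This contradiction proves the theorem.

\section{Smooth Controller Design for Any Number of Masses}\label{chain}

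{\bf Theorem 3}
\emph{Let $\dot\xi=A\xi+Bu$, $y=C\xi$, $\xi\in\R^n$, be a controllable and
observable system with one input and one output. Suppose that for some real
$k$ the eigenvalues of $A-kBC$ are simple, nonzero and purely imaginary. Then
some $C^\infty$ controller of order one stabilizes the system, and solutions
starting near the origin are $O((\log t)^{-1/2})$.}

\medskip
For a chain, $a+k$ has simple nonzero imaginary roots when $k>0$ is small.
\emph{Hence the least order of a smooth stabilizing controller is exactly one
for every chain}, whereas linear controllers need order at least $N$.
The hypothesis is close to necessary for plants $1/a(s)$ with $a$ any real
even polynomial of degree at least four: the argument following (\ref{first})
shows that some $a+k$ must have only imaginary roots.

The remainder of this section proves Theorem 3. Put $u=-ky+v$, write $A$ for
$A-kBC$, and choose a basis in which $A$ is skew-symmetric. With
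$\beta=B^T\xi$ we have
\[
\frac d{dt}|\xi|^2=2\beta v .
\]
We would like $v$ to be a negative multiple of $\beta$, which is not
measured. We shall feed the controller state with many weak carriers whose
phases are functions of $y$. Their amplitudes in the response depend on the
derivatives of $y$, and a nonlinear readout recovers a positive multiple of
$\beta$ from them, up to terms whose integral is negligible.

\paragraph{Free motions.}
A free motion is a solution with $v=0$. Its norm $r=|\xi|$ is constant, and
for $r>0$ it has the following properties, with constants that depend only on
$(A,B,C)$.
\begin{enumerate}
\item[(a)] There are $T,c_0>0$ such that every interval of length $T$
contains an instant with $y\le-c_0r$ and an instant with $y,\dot y\ge c_0r$.
\item[(b)] $\int_I\beta^2dt\ge c\,r^2|I|^{2n-1}$ for all short intervals $I$,
with $c>0$.
\item[(c)] $\beta$ is a fixed linear combination of $y,\dot y,\dots,y^{(n-1)}$.
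\end{enumerate}
For (a), $y$ is a nonzero trigonometric sum with mean zero, so it takes both
signs at arbitrarily large times. Between a negative value and a later
positive one there is an instant with $y,\dot y>0$. Compactness of the unit
sphere gives $T$ and $c_0$. For (b), controllability shows that the Taylor
polynomial of $\beta$ of degree $n-1$, at an endpoint of $I$, has a
coefficient of size at least a constant times $r$. Its $L^2(I)$ norm is thus
at least a constant times $r|I|^{n-1/2}$, while that of the remainder is
$O(r|I|^{n+1/2})$. Property (c) follows from observability.

\paragraph{The controller.}
Put $\delta=c_0/20$ and $L=\lambda CA(A+\lambda)^{-1}$, where $\lambda>0$ is
so large that $\|L-CA\|\le\delta/2$. The controller is
\begin{equation}\label{sc}
\dot z=\lambda(y-z)-\gamma(y)/\lambda,\qquad u=-ky+v(y,p),\qquad p=\lambda(y-z),
\end{equation}
with functions $\gamma$ and $v$ defined below. Setting $\zeta=p-L\xi$, we have
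\begin{equation}\label{pz}
\dot p=\lambda(\dot y-p)+\gamma(y),\qquad
\dot\zeta=-\lambda\zeta+\gamma(y)+(\lambda C-L)Bv .
\end{equation}

For $y>0$ let $E=e^{-1/y}$ and $\phi=y^{-3}$. Where $y,\dot y>0$ along a free
motion, $\phi$ can serve as the independent variable. Define $m_0,m_1,\dots$
there by
\[
m_0=\frac{dt}{d\phi},\qquad
e^{\lambda t}E\,m_j=\frac{d^j}{d\phi^j}\big(e^{\lambda t}E\,m_0\big).
\]
Equivalently,
\[
\dot y=-\frac{y^4}{3m_0},\qquad
\dot m_j=\frac{m_{j+1}}{m_0}-\Big(\lambda+\frac{\dot y}{y^2}\Big)m_j .
\]
By induction, $y^{(j)}$ is a polynomial in
$y^{\pm1},m_0^{\pm1},m_1,\dots,m_{j-1}$. By (c), for a large enough integer
$d$ there is an identity, the same for all free motions,
\begin{equation}\label{poly}
m_0^{2d}\beta=\sum q(y)\,m_{j_1}\cdots m_{j_h}.
\end{equation}
The sum is finite, each term has $h\ge1$, the indices are at most $n-2$, and
each coefficient $q$ is a real Laurent polynomial. Let $H$ be the largest $h$
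that occurs. Choose $K\ge0$ such that every $q$ is $O(y^{-K})$ as $y\to0$,
and an integer $J$ with
\begin{equation}\label{J}
2J>K+6d+4n .
\end{equation}

Take positive numbers $\kappa_{\alpha l}$, $1\le\alpha\le H$, $1\le l\le J$,
that are linearly independent over the rationals, and let
$\mathcal K=\{\pm\kappa_{\alpha l}\}$. Vandermonde matrices with distinct
nodes are invertible, so there are complex numbers $c_{\alpha lj}$ with
\begin{equation}\label{vdm}
\sum_{l=1}^Jc_{\alpha lj}\frac{(-1)^{j'}}{(i\kappa_{\alpha l})^{j'+1}}=
\begin{cases}1,&j'=j,\\0,&j'\ne j,\end{cases}\qquad 0\le j,j'<J .
\end{equation}
For $y,p>0$ define
\[
F=F_0=e^{-1/y^2-1/p^2},\qquad F_h(y,p)=\int_0^pF_{h-1}(y,s)\,ds,
\]
\[
\gamma(y)=E\sum_{\kappa\in\mathcal K}e^{i\kappa\phi},\qquad
U_{\alpha j}(y)=\frac1E\sum_{l=1}^Jc_{\alpha lj}e^{-i\kappa_{\alpha l}\phi},
\]
and, with one term for each term of (\ref{poly}),
\begin{equation}\label{v}
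v(y,p)=-\Re\sum q(y)\,F_h(y,p)\,U_{1j_1}(y)\cdots U_{hj_h}(y).
\end{equation}
Set $\gamma=0$ for $y\le0$, and $F=v=0$ outside the quadrant $y,p>0$.

The factor $e^{-1/y^2}$ dominates all powers of $1/y$ and $1/E$. Hence
$\gamma$ and $v$ are $C^\infty$ and vanish to infinite order at the origin,
and near the origin
\begin{equation}\label{vb}
|v|+|\nabla v|=O(F^{3/4}).
\end{equation}
The $F_h$ extend holomorphically to $|\arg y|,|\arg p|\le\pi/6$. Integrating
along the ray from $0$ to $p$, we have there
\begin{equation}\label{sector}
|F_h|\le|p|^h|F|,\qquad |F|\le\exp\big(-\tfrac12|y|^{-2}-\tfrac12|p|^{-2}\big).
\end{equation}

\paragraph{The energy estimate.}
Consider a closed-loop solution with $|\xi(0)|=r>0$ and $|\zeta(0)|\le r^4$.
Suppose that $y(0)\le0$ and $y(\tau)\le0$ for some $\tau\in[T,2T]$. We claim
that, for small $r$,
\begin{equation}\label{drop}
|\xi(\tau)|^2\le r^2-e^{-4/(c_0r)^2}.
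\end{equation}
The proof has four steps. All constants in it are independent of $r$, $\tau$
and the solution.

\emph{Step 1: reduction to a free motion.}
Let $(\tilde\xi,\tilde p)$ solve the same equations, from the same initial
state, with $v$ replaced by $0$. As $\gamma$ and $v$ vanish to infinite
order, (\ref{pz}) shows that both $(\xi,p)$ and $(\tilde\xi,\tilde p)$ stay
within $O(r^4)$ of $(\tilde\xi,L\tilde\xi)$ on $[0,2T]$. Put
\[
\Lambda=\max_{[0,\tau]}F(\tilde y,L\tilde\xi).
\]
By (a) and the choice of $\lambda$, we have
$e^{-3/(c_0r)^2}\le\Lambda\le e^{-c/r^2}$ for some $c>0$. By (\ref{sector})
and the choice of $\delta$,
\begin{equation}\label{small}
|F(y,p)|\le\Lambda^4\quad\mbox{in the sector, if }\min(|y|,|p|)\le3\delta r .
\end{equation}

At real points within $O(r^4)$ of the curve $(\tilde y,L\tilde\xi)$,
$0\le t\le\tau$, we have $F\le2\Lambda$. If $\min(y,p)\le3\delta r$ this
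follows from (\ref{small}) or from $F=0$. Otherwise $\log F$ differs by
$O(r)$ from its value on the curve. By (\ref{vb}), $v$ and $\nabla v$ are
$O(\Lambda^{3/4})$ at these points. Gronwall's inequality gives
$(\xi,p)-(\tilde\xi,\tilde p)=O(\Lambda^{3/4})$, and therefore
\begin{equation}\label{mel}
|\xi(\tau)|^2-r^2=2\int_0^\tau v(\tilde y,\tilde p)\,\tilde\beta\,dt+O(\Lambda^{3/2}).
\end{equation}
We drop the tildes while estimating this integral.

\emph{Step 2: localization.}
Cut $[0,\tau]$ into a fixed number of equal closed pieces, on each of which
$y$ and $\dot y$ vary by at most $\delta r$. Call a piece active if
$y,\dot y\ge\delta r$ throughout it. The first and last pieces are inactive.
On an inactive piece $\min(y,\dot y)\le2\delta r$, so
$\min(y,L\xi)\le\frac52\delta r$, and $v=O(\Lambda^3)$ by (\ref{vb}) and
(\ref{small}).

Let $I$ be a maximal interval made of active pieces. On $I$ we have
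$L\xi\ge\delta r/2$, and at its ends $\min(y,L\xi)\le\frac52\delta r$. Use
the variable $\eta=r^3\phi=(r/y)^3$. Both $\eta$ and $|\dot\eta|$ are bounded
above and away from zero on $I$, and $\xi/r$ is entire in $t$ with uniform
bounds on compact sets. By the inverse function theorem, $t(\eta)$ extends to
a uniformly bounded holomorphic function on a complex neighborhood of
$\eta(I)$ of fixed width. So for a small fixed $\rho>0$ the rectangle
\[
\Pi=\eta(I)+i[-\rho,\rho]
\]
has the following property. For any function $p_0=L\xi+O(r^4)$ on $\Pi$, the
pair $(y,p_0)$ lies in the sector of (\ref{sector}), and
$\min(|y|,|p_0|)\le3\delta r$ on the two vertical sides.

Since $d/d\phi=r^3d/d\eta$ and $\log E=-\eta^{1/3}/r$, we also have
$|E|\le1$ and $m_j=O(r^{2j+3})$ on $\Pi$.

\emph{Step 3: the response to the carriers.}
For $\kappa\in\mathcal K$, let $\eta_\kappa$ be the left corner of $\Pi$ with
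$\kappa\,\Im\eta_\kappa>0$. Define a holomorphic function on $\Pi$ by
\[
w_\kappa(\eta)=e^{-\lambda t}\int_{\eta_\kappa}^{\eta}
e^{i\kappa\phi}\,e^{\lambda t}E\,\frac{dt}{d\eta}\,d\eta .
\]
It solves $\dot w_\kappa+\lambda w_\kappa=Ee^{i\kappa\phi}$. The modulus of
$e^{i\kappa\phi}$ does not increase along the segment from $\eta$ to
$\eta_\kappa$, so
\begin{equation}\label{wc}
w_\kappa=O(|e^{i\kappa\phi}|)\quad\mbox{on }\Pi .
\end{equation}
If $\eta$ is real, $\log|e^{i\kappa\phi}|$ decreases along this segment at a
rate of order $r^{-3}$, while $\log|E|$ changes at rate $O(r^{-1})$. Thus
$|Ee^{i\kappa\phi}|$ is largest at $\eta$, and is smaller by a factor
$O(e^{-c/r^3})$ at $\eta_\kappa$. Integrating by parts $J$ times in $\phi$,
over a path of length $O(r^{-3})$, gives
\begin{equation}\label{wr}
w_\kappa=Ee^{i\kappa\phi}\Big(\sum_{j<J}\frac{(-1)^jm_j}{(i\kappa)^{j+1}}+O(r^{2J})\Big)
\quad\mbox{on }I .
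\end{equation}

The sum $w=\sum_{\kappa\in\mathcal K}w_\kappa$ is real and $O(E)$ on $I$. By
(\ref{pz}), $p_0=p-w$ solves $\dot p_0=\lambda(\dot y-p_0)$. Hence $p_0-L\xi$
is a constant times $e^{-\lambda t}$, and the constant is $O(r^4)$. So $p_0$
extends holomorphically to $\Pi$ and has the properties stated in Step 2.

\emph{Step 4: the readout.}
In each term of (\ref{v}) use Taylor's formula on $I$:
\[
F_h(y,p_0+w)=\sum_{s=0}^hF_{h-s}(y,p_0)\frac{w^s}{s!}+O(r^{-3}\Lambda E^{h+1}).
\]
The remainder contributes $O(r^{-K-3}E\Lambda)$ to $v$, where $E\le e^{-c/r}$.
Multiplying out the rest gives finitely many constant multiples of
\begin{equation}\label{term}
q(y)\,F_{h-s}(y,p_0)\,E^{-h}\,e^{-i(\kappa_{1l_1}+\dots+\kappa_{hl_h})\phi}\,
w_{\kappa'_1}\cdots w_{\kappa'_s},
\end{equation}
with $\kappa'_1,\dots,\kappa'_s\in\mathcal K$. Let
$\nu=\kappa'_1+\dots+\kappa'_s-\kappa_{1l_1}-\dots-\kappa_{hl_h}$.

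Suppose that $\nu\ne0$. By (\ref{sector}) and (\ref{wc}), the term
(\ref{term}) is holomorphic on $\Pi$ and bounded by
$e^{O(1/r)}|F|\,|e^{i\nu\phi}|$. To integrate it against $\beta\,dt$, move
the path to the other three sides of the half of $\Pi$ where
$\nu\,\Im\eta\ge0$. On the horizontal side $|F|\le1$ and
$|e^{i\nu\phi}|=e^{-|\nu|\rho/r^3}$. On the vertical sides
$|e^{i\nu\phi}|\le1$, and $|F|\le\Lambda^4$ by (\ref{small}). The integral is
therefore $O(\Lambda^3)$.

Since $s\le h$ and the frequencies are rationally independent, $\nu=0$ holds
exactly when $s=h$ and $(\kappa'_1,\dots,\kappa'_h)$ is a permutation of
$(\kappa_{1l_1},\dots,\kappa_{hl_h})$. These $h!$ permutations cancel the
factor $1/h!$. By (\ref{wr}) and (\ref{vdm}), the terms with $\nu=0$ add up to
\[
qF\prod_{\alpha=1}^h\sum_{l=1}^Jc_{\alpha lj_\alpha}
\frac{w_{\kappa_{\alpha l}}}{Ee^{i\kappa_{\alpha l}\phi}}
=qF\prod_{\alpha=1}^h\big(m_{j_\alpha}+O(r^{2J})\big).
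\]
Summing over the terms of (\ref{poly}) and over the intervals $I$, we obtain
\begin{equation}\label{main}
\int_0^\tau v\beta\,dt=-\sum_I\int_IF(y,p_0)\,m_0^{2d}\beta^2\,dt+O(r^{2J-K}\Lambda).
\end{equation}

By (\ref{small}), the maximum $\Lambda$ is attained in an active piece. There
$\frac d{dt}\log F(y,L\xi)=O(r^{-2})$, so $F(y,p_0)$ is at least a constant
times $\Lambda$ on a subinterval of length $r^2$. Also $|m_0|$ is comparable
to $r^3$. By (b), the sum of integrals in (\ref{main}) is at least a positive
constant times $r^{6d+4n}\Lambda$. By (\ref{J}), this dominates the errors in
(\ref{main}) and (\ref{mel}). The lower bound on $\Lambda$ now gives
(\ref{drop}).

\paragraph{Stability.}
In the coordinates $(\xi,\zeta)$, the closed loop has linear part
$\mathrm{diag}(A,-\lambda)$, and its nonlinear terms vanish to infinite order.
It therefore has a center manifold on which $|\zeta|\le|\xi|^4$ near the
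origin. Take a small nonzero solution on this manifold. Over any interval of
length $2T$ it stays within $O(|\xi|^4)$ of a free motion. By (a) we can
choose, successively, instants $t_0\le T$ and $t_{i+1}\in[t_i+T,t_i+2T]$ at
which $y\le0$. By (\ref{drop}), the numbers $r_i=|\xi(t_i)|$ satisfy
\[
r_{i+1}^2\le r_i^2-e^{-4/(c_0r_i)^2}.
\]
So they decrease, and $i\,e^{-4/(c_0r_i)^2}\le r_0^2\le1$, whence
$r_i^2=O(1/\log i)$. Moreover $|\xi|\le2|\xi(0)|$ on $[0,t_0]$ and
$|\xi|\le2r_i$ on $[t_i,t_{i+1}]$. This gives asymptotic stability and the
stated decay on the center manifold, and hence in the full space. Theorem 3
is proved.

\section{Disturbance Response and Fragility}\label{frag}

The optimal linear controller of \cite{HO} has a sixfold pole, which makes its
decay rate very sensitive to rounding. In contrast, Theorem 1 survives small
changes in the two masses, the spring constant and the five coefficients of
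(\ref{qc}). Four poles stay on the imaginary axis, the form (\ref{nf})
persists, and $c_{11},c_{12},c_{22}$ remain negative by continuity. However,
adding a term $\varepsilon y$, $\varepsilon\ne0$, to $\dot z$ makes $c\ne0$
in (\ref{first}) and creates an unstable pole.

To bound the effect of such errors, consider $\dot X=\Phi(X)+\Delta(t)$ with
$|\Delta(t)|\le\varepsilon$. Following \cite{Son}, call $\theta$ a
\emph{gain} if
\[
|X(t)|\le b(|X(0)|,t)+\theta(\varepsilon),\qquad t\ge0,
\]
for all small $X(0)$ and $\varepsilon$ and all such $\Delta$. Here $b(r,t)$
decreases to zero as $t\to\infty$, and $b(r,0)\to0$ as $r\to0$. For this
criterion the exponent achieved by (\ref{qc}) is optimal with no restriction
on the poles.

\medskip
{\bf Theorem 4}
\emph{The benchmark with controller (\ref{qc}) has a gain
$O(\varepsilon^{1/3})$. If a $C^3$ controller of order $m<N$ stabilizes a
chain of $N$ masses, then every gain satisfies
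$\theta(\varepsilon)\ge c\,\varepsilon^{1/3}$ for some $c>0$ and all small
$\varepsilon$.}

\medskip
The disturbance adds $O(\varepsilon V^{1/2})$ to the right side of
(\ref{lyap}). Hence $\dot V\le-c''V^2/2$ whenever $V$ exceeds a constant
times $\varepsilon^{2/3}$, which proves the first statement.

For the second, suppose first that there is no pole at zero. In the notation
of Section \ref{opt}, consider $\dot x=\Psi(x)+\mu x$ in the ball
$|x|\le\rho$, with $\mu=K\rho^2$. This motion is produced by a disturbance of
size $O(\rho^3)$ tangent to the center manifold. As in (\ref{div}), its
divergence is
\[
n_c\mu+\frac d{dt}\big(\ell A_c^{-1}x\big)+O(\rho^2+\mu\rho).
\]
For large $K$ and small $\rho$, volumes grow exponentially while solutions
remain in the ball. So almost every solution leaves it, including some that
start arbitrarily near the origin. This gives the bound.

Now suppose that $\Phi'(0)$ is singular. Use the implicit function theorem to
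solve the components of $\Phi(X)=0$ in the range of $\Phi'(0)$. This gives
points $X(s)=s+O(|s|^2)$, for small $s\in\ker\Phi'(0)$, at which the
remaining components equal $Q(s)+O(|s|^3)$, with $Q$ homogeneous quadratic.
If $Q$ vanished only at $0$, the index of $\Phi$ at the origin would be, up
to sign, the degree of $Q$. That degree is even because $Q(-s)=Q(s)$. But an
asymptotically stable equilibrium has index $\pm1$ \cite{KZ}. Thus $Q(s)=0$
for some unit vector $s$. The constant disturbance
$-\Phi(X(\rho s))=O(\rho^3)$ then holds the state at $X(\rho s)$ forever,
which again gives the bound.

\section{Concluding Remarks}\label{concl}

The obstruction to first-order control found in \cite{HO} concerns
exponential stability, and by (\ref{order}) it grows with the length of the
chain. For local asymptotic stability, one smooth controller state is
necessary and sufficient for every chain. For the benchmark, two quadratic
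terms are enough.

Other known ways around the limits of low-order linear feedback leave the
class (\ref{ctrl}). They use a clock \cite{Kab}, switching logic \cite{Art} or
delays \cite{Rud,ZF}. In the opposite direction, Savkin and Petersen \cite{SP}
showed that nonlinearity cannot lower the order needed for robust
stabilization with a quadratic storage function. We know of no earlier smooth
time-invariant controller that stabilizes these chains below the order
required of linear ones.

Several ingredients come from elsewhere. Designing feedback through center
manifolds and normal forms is the method of \cite{Aey,AF}. Quadratic coupling
to a second-order controller is used for vibration absorption in \cite{ONG}.
The feedback imitated in Section \ref{chain} is a damping control in the
sense of \cite{JQ}. Selecting one product of signals by means of independent
frequencies is a device from nonholonomic control \cite{Liu}.

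Three questions remain open. We have not shown that a first-order controller
with a closed-loop pole at zero cannot beat $t^{-1/2}$ on the benchmark;
Theorem 2 gives only $t^{-1}$ in that case. We do not know whether long
chains admit polynomial first-order controllers, or smooth ones with
algebraic decay. Nor have we obtained global stability with a single smooth
controller. The controller (\ref{sc}) establishes existence, and its
exponentially weak signals make it unsuitable for implementation.

\end{document}
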